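\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{statement}{Statement}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}

\title{Function spaces in which higher-order operators are submonotone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask in which Banach function spaces the energy method for PINN error estimation applies to equations of order greater than two. Among rearrangement-invariant spaces, the only one is $L^2$. In contrast, $L^p$ has an equivalent uniformly smooth lattice norm in which all elliptic systems of order $2m$ with ellipticity ratio $\lambda$ generate contractions, provided $|1/p-1/2|\le c\lambda$. This range is sharp up to the value of $c$.
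\end{abstract}

\section{Introduction}
Physics-informed neural networks (PINNs) \cite{rpk} approximate the solution of a PDE by making its residuals small. The error can be bounded by the residuals through $L^2$ energy arguments; see \cite{mm}, and \cite{bkmm} for dispersive equations. In \cite{gz}, J. Gao and Y. Zakharian carried this method over to $\R$-smooth Banach spaces. Their structural hypothesis is \emph{submonotonicity}: up to boundary terms and a multiple of the error, the operator must not increase the norm of the error. The norm is left to the user, and it is natural to ask how much choice there is.

For second-order operators there is a great deal. Elliptic operators with complex coefficients are $L^p$-dissipative for $p$ near $2$ \cite{cm05,cd}, and A. Cialdea and V. Maz'ya developed a theory for Orlicz-type functionals \cite{cm20}. For higher orders, M. Langer and V. Maz'ya \cite{lm} proved that no differential operator of order greater than two is dissipative in $L^p$, $p\ne2$; see also the survey \cite{cm21}. In particular, the claim in \cite[Subsection 2.2]{gz} that $-y'''$ is dissipative in $L^p$, $p>3$, up to boundary terms cannot hold.

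However, the theorem of \cite{lm} concerns only the standard norm of $L^p$. Higher-order parabolic evolutions are bounded in $L^p$ for $p$ near $2$, by results of E. B. Davies \cite{davies} and, for time-dependent systems, of W. Zato\'n \cite{zaton}. A bounded semigroup is contractive in an equivalent norm, which can often be taken uniformly convex \cite{afl}. Such norms need not be monotone in $|y|$, so they are of no help with nonlinear terms. It is the lattice property of the norm that makes a term such as $-y^3$ harmless whatever the size of the network.

Thus, we address the following questions.
\begin{enumerate}
\item Can an operator of order greater than two be submonotone in a rearrangement-invariant space other than $L^2$, for instance in an Orlicz or Lorentz space?
\item Does the answer change for general lattice norms? In particular, can $L^p$ be renormed as a lattice so that the obstruction of \cite{lm} disappears?
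\item What error estimates do such norms give?
\end{enumerate}

In Section \ref{sri}, we answer the first question in the negative for every rearrangement-invariant space, smooth or not (Theorem \ref{thri}). The proof does not rely on the theorem of \cite{lm}.

Section \ref{slat} is devoted to the second question. For odd-order operators on an interval, the space must still be $L^2$ locally (Theorem \ref{thodd}). For elliptic operators the answer is positive, and this is our main result (Theorem \ref{thmain}). If $|1/p-1/2|\le c\lambda$, then a single uniformly smooth lattice norm on $L^p$ serves all systems of order $2m$ with bounded measurable coefficients and ellipticity ratio $\lambda$, on all open sets. Theorem \ref{thsharp} shows that the linear dependence on $\lambda$ is optimal.

Finally, in Section \ref{spinn}, we obtain an $L^p$ error estimate for semilinear parabolic systems of any order. Its constant does not depend on the solution or the network, and it depends on the nonlinearity only through a one-sided Lipschitz constant.

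\section{Preliminary}
Let $\Omega\subset\R^n$ be open. Scalars are real, and complex functions are treated as $\R^2$-valued. We write $\|\cdot\|_p$ for the standard norm of $L^p$ and call the elements of $C_c^\infty$ test functions.

\subsection{Banach function spaces and the real $p$-form}
We use Banach function spaces $X$ in the sense of \cite{bs}. Thus the norm is a \emph{lattice norm}, that is, $|z|\le|y|$ implies $\|z\|\le\|y\|$. It has the Fatou property, and indicators of sets of finite measure belong to $X$ and to the associate space $X'$. The space is \emph{rearrangement-invariant} if $\|y\|$ depends only on the distribution of $|y|$. For $\R^d$-valued $y$ we put $\|y\|:=\|\,|y|\,\|$ and denote the resulting space by $X(\R^d)$.

A functional $j$ is \emph{norming} for $y\neq0$ if $\|j\|=1$ and $j(y)=\|y\|$. A space is $\R$-smooth if and only if every $y\ne0$ has a unique norming functional $j_y$. The real $p$-form of \cite{gz} is then $\langle\chi,y\rangle_p=\|y\|^{p-1}j_y(\chi)$.

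\subsection{Submonotone and quasi-dissipative operators}
Following \cite{gz}, $-A$ is \emph{$(p,\psi)$-submonotone} if
\begin{equation}\label{subm}
\langle A(\chi)-A(y),\chi-y\rangle_p\le\psi(\chi,y)+\Lambda(\chi,y)\|\chi-y\|^p .
\end{equation}
This condition has content only when $\psi$ and $\Lambda$ are restricted. The case of interest is that $\psi$ is a boundary term and $\Lambda$ is locally bounded. It leads to a linear condition that makes sense without smoothness.

\begin{definition}
A differential operator $P=\sum_{|\alpha|\le k}a_\alpha\partial^\alpha$ with real continuous coefficients is \emph{quasi-dissipative} in $X$ if, for some $\omega\ge0$,
\begin{equation}\label{qd}
\|y-hPy\|\ge(1-h\omega)\|y\|,\qquad y\in C_c^\infty(\Omega),\ h>0 .
\end{equation}
\end{definition}

\begin{statement}\label{stlin}
Let $X$ be an $\R$-smooth Banach function space, and let $A(y)=\mathcal A(x,y,\dots,\nabla^ky)$ with $\mathcal A\in C^1$. Fix $y\in C^k(\Omega)$ and $\omega\ge0$. Suppose that, for every test function $z$, inequality (\ref{subm}) holds for $\chi=y+z$, with $\psi(y+z,y)=0$ and $\limsup_{h\downarrow0}\Lambda(y+hz,y)\le\omega$. Then the linearization $P$ of $A$ at $y$ is quasi-dissipative.
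\end{statement}
\begin{proof}
Take $\chi=y+hz$, divide by $h^p$ and let $h\downarrow0$. We get $j_z(Pz)\le\omega\|z\|$. Hence $\|z-hPz\|\ge j_z(z-hPz)\ge(1-h\omega)\|z\|$.
\end{proof}

We need two standard consequences of (\ref{qd}); for the first, compare \cite{batty}.

\begin{lemma}\label{lqd}
Let $P$ be quasi-dissipative in $X$.
\begin{enumerate}
\item If $j$ is any norming functional of a test function $y$, then $j(Py)\le\omega\|y\|$.
\item If $u(t,x)$ is smooth and supported in a fixed compact subset of $\Omega$, then
\[
\|u(t)\|\le e^{\omega t}\Big(\|u(0)\|+\int_0^t\|\partial_tu-Pu\|\,d\tau\Big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Apply (\ref{qd}) to $y+hz$, where $z$ is a test function. For small $h$,
\[
(1-h\omega)(\|y\|+hj(z))\le\|y\|+h\|z-Py\|+O(h^2).
\]
Thus $j(z)\le\omega\|y\|+\|z-Py\|$, and we let $z\to Py$ uniformly, with supports in a fixed compact set.

Next, (\ref{qd}) gives $\|u(t-h)\|\ge(1-h\omega)\|u(t)\|-h\|\partial_tu-Pu\|-o(h)$. Since $\|u(t)\|$ is Lipschitz in $t$, the second claim follows from the Gr\"onwall--Bellman lemma.
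\end{proof}

\subsection{Elliptic operators}
We write $\nabla^mu$ for the full tensor of derivatives of order $m$, with the Euclidean norm.

\begin{definition}
Let $0<\lambda\le1$. The class $\mathcal L(m,\lambda)$ consists of the operators $L$ in $L^2(\Omega;\R^d)$ associated with forms
\[
\mathfrak a(u,v)=\int_\Omega Q(x)\nabla^mu\cdot\nabla^mv\,dx,\qquad u,v\in H^m_0(\Omega;\R^d),
\]
where $Q$ is measurable, has operator norm at most $1$, and $\mathfrak a(u,u)\ge\lambda\|\nabla^mu\|_2^2$. The open set $\Omega\subset\R^n$ and the number $d$ are arbitrary.
\end{definition}

Each such $-L$ generates an analytic contraction semigroup $e^{-tL}$ in $L^2$. The class is closed under adjoints and complexification. It contains $z(-\Delta)^m$ whenever $|z|=1$ and $\operatorname{Re}z=\lambda$. Functions on $\Omega$ are extended by zero.

\section{Rearrangement-invariant spaces}\label{sri}
We first show that only quadratic even convex integrals are dissipated by a derivative of order greater than two. For powers, this is the one-dimensional case of \cite{lm}.

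\begin{lemma}\label{lg}
Let $k\ge3$, $a\ne0$, and let $g:\R\to\R$ be odd and nondecreasing. If
\[
\mathcal I(\eta):=a\int\eta^{(k)}g(\eta)\,dx\le0\qquad\text{for all }\eta\in C_c^\infty(\R),
\]
then $g(t)=ct$ for some $c\ge0$.
\end{lemma}
\begin{proof}
Cutting off after many periods, we see that the inequality also holds for smooth periodic $\eta$, with the integral taken over a period.

\emph{Step 1: growth of $g$ for $k\ge4$.} Let $l=\lfloor k/2\rfloor\ge2$. On $[-1,1]$ put
\[
\eta(x)=(1-x^2)^{l-1}\pm\tfrac12x^{k-2l}(1-x^2)^l\ \ge\ \tfrac12(1-x^2)^{l-1}.
\]
Here $\eta^{(k)}$ is a nonzero constant, and we choose the sign so that $a\eta^{(k)}>0$. Extend $\eta$ by the rule $\eta(x+2)=(-1)^{l-1}\eta(x)$. On both sides of $x=1$ we have $\eta(x)=(2-2x)^{l-1}+O(|x-1|^l)$. Therefore $\eta\in W^{l,\infty}(\R)$.

Let $\eta_\varepsilon$ be the convolution of $\eta$ with a standard nonnegative mollifier supported in $[-\varepsilon,\varepsilon]$, where $\varepsilon<1/4$. For $|x|<1-\varepsilon$ we have $\eta_\varepsilon\ge0$ and $\eta_\varepsilon^{(k)}=\eta^{(k)}$. For $|x|\le1/2$ we have $\eta_\varepsilon\ge c_1>0$. For $|x-1|\le\varepsilon$ we have $|\eta_\varepsilon|\le C\varepsilon^{l-1}$ and $|\eta_\varepsilon^{(k)}|\le C\varepsilon^{l-k}$. Since $g$ is odd, $\eta_\varepsilon^{(k)}g(R\eta_\varepsilon)$ has period $2$. Testing with $R\eta_\varepsilon$, $R>0$, gives
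\[
g(c_1R)\le C\varepsilon^{l-k+1}g(CR\varepsilon^{l-1}).
\]
The choice $\varepsilon=R^{-1/(l-1)}$ shows that $g(R)=O(R^q)$ as $R\to\infty$, where $q=\frac{k-l-1}{l-1}$. We have $q=1$ for even $k$ and $q\le2$ for odd $k$. In both cases $q<k-2$.

\emph{Step 2: $g$ is a polynomial.} Take a test function $\chi$ with $\chi(x)=x$ on $[-1,1]$, and put $\chi_R(x)=R\chi(x/R)$. If $k\ge4$, then $\mathcal I(\chi_R)=O(R^{2-k+q})\to0$. If $k=3$, then $\mathcal I$ changes sign under the reflection $x\mapsto-x$, so it vanishes identically. For a test function $\varphi$, a number $\delta\in\R$ and large $R$,
\[
0\ge\mathcal I(\chi_R+\delta\varphi)=\mathcal I(\chi_R)+a\delta\int\varphi^{(k)}(x)\,g(x+\delta\varphi(x))\,dx .
\]
Let $R\to\infty$, divide by $|\delta|$, and let $\delta\to0$ from both sides. We obtain $\int\varphi^{(k)}g=0$. Thus $g$ coincides with a polynomial of degree less than $k$ almost everywhere, and hence everywhere by monotonicity. The degree is at most $2$, either because $k=3$ or by Step 1. Since $g$ is odd, it is linear.
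\end{proof}

The next lemma collects standard facts on norming functionals.

\begin{lemma}\label{lnorming}
Let $X$ be rearrangement-invariant, with $\|1_E\|\to0$ as $|E|\to0$. Let $y\ne0$ be a test function and $M=\max|y|$. There is an odd nondecreasing function $g$ on $[-M,M]$, finite on $(-M,M)$, such that $g(z)\in X'$ is norming for $z$ whenever $|z|$ is equimeasurable with $|y|$.
\end{lemma}
\begin{proof}
Under our assumption, $X'$ is the dual of the closure of the simple functions in $X$ \cite[Chapter 2, Section 5]{bs}. So $y$ has a norming function $h\in X'$. The decreasing rearrangements satisfy $\int y^*h^*\ge\|y\|$ by the Hardy--Littlewood inequality. Average $h^*$ over each maximal interval on which $y^*$ is a positive constant, and replace it by zero where $y^*=0$. This preserves the integral and does not increase the associate norm \cite[Chapter 2, Section 4]{bs}. The result has the form $g(y^*)$, with $g$ nondecreasing and $g(0)=0$. Extend $g$ to an odd function. Then $\|g(z)\|_{X'}\le1$ and $\int zg(z)\ge\|y\|=\|z\|$.
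\end{proof}

\begin{theorem}\label{thri}
Let $X$ be a rearrangement-invariant Banach function space on $\Omega$. If some operator $P$ of order $k\ge3$ is quasi-dissipative in $X$, then $X=L^2(\Omega)$ and its norm is a constant multiple of $\|\cdot\|_2$.
\end{theorem}
\begin{proof}
Fix $x_0\in\Omega$ and $\alpha$ with $|\alpha|=k$ and $a_\alpha(x_0)\ne0$.

\emph{Step 1: $\|1_E\|\to0$ as $|E|\to0$.} Suppose that the limit is $c_0>0$. Then $\|f((\cdot-x_0)/\varepsilon)\|\to c_0\|f\|_\infty$ for every bounded compactly supported $f$. Let $P_{x_0}$ be the principal part of $P$ frozen at $x_0$. Applying (\ref{qd}) to $\zeta((\cdot-x_0)/\varepsilon)$, with $h\varepsilon^k$ in place of $h$, we get $\|\zeta-hP_{x_0}\zeta\|_\infty\ge\|\zeta\|_\infty$ for all test functions $\zeta$. This fails for small $h$ if $\zeta=1-|x|^2+a_\alpha(x_0)x^\alpha$ near $0$ and $|\zeta|<1$ away from $0$.

\emph{Step 2: one norming function serves many test functions.} Let $D$ be a small closed cube centered at $x_0$. Let $P_0\ne0$ be the principal part of $P$ with its coefficients averaged over $D$. Choose test functions $\zeta_1,\zeta_2,\dots$ on $\R^n$ such that every test function is a $C^k$ limit of some of them with uniformly bounded supports.

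Fix $\delta>0$ and $0\ne y_0\in C_c^\infty(\Omega\setminus D)$. Choose copies $b_i=\zeta_i((\cdot-x_i)/\ell_i)$ with disjoint supports in $\Omega\setminus(D\cup\supp y_0)$. We take $\ell_i$ so small that $\sum\|b_i\|<\delta$ and a translate of $\supp b_i$ fits inside $D$. Put $y_J=y_0+b_1+\dots+b_J$, and let $g_J$ be the function given for $y_J$ by Lemma \ref{lnorming}.

Let $i\le J$. Divide $D$ into $N^n$ equal cubes. Remove $b_i$ from $y_J$, and place in each of these cubes a copy of $\zeta_i$ at scale $\ell_i/N$. The resulting test function $z_N$ is equimeasurable with $y_J$. By Lemmas \ref{lqd} and \ref{lnorming}, as $N\to\infty$,
\[
\omega\|y_J\|\ge\int Pz_N\,g_J(z_N)\,dx=N^k\ell_i^{n-k}\Big(\int P_0\zeta_i\,g_J(\zeta_i)\,dx+o(1)\Big).
\]
Hence $\int P_0\zeta_i\,g_J(\zeta_i)\,dx\le0$ for all $i\le J$.

\emph{Step 3: passage to the limit.} For $t>0$, choose $i$ with $\max|y_i|>t$. Then $g_J(t)\le1/\|1_{\{|y_i|>t\}}\|_{X'}$ for $J\ge i$. By Helly's theorem, a subsequence of $g_J$ converges pointwise and locally boundedly to an odd nondecreasing $g:\R\to\R$. The inequality
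\begin{equation}\label{P0}
\int P_0\zeta\,g(\zeta)\,dx\le0
\end{equation}
holds for every $\zeta_i$. By dominated convergence it holds for every test function $\zeta$. Indeed, $g$ has only countably many jumps, and $P_0\zeta=0$ almost everywhere on each level set of $\zeta$.

Rotate the coordinates so that the coefficient $a$ of $\partial_1^k$ in $P_0$ is nonzero. If $n>1$, take $\zeta=\eta(x_1)\chi(x'/R)$ in (\ref{P0}), divide by $R^{n-1}$ and let $R\to\infty$. Then let $\chi$ decrease to the indicator of a ball. We obtain the hypothesis of Lemma \ref{lg}, so $g(t)=ct$.

The Fatou property gives $c\|y_0\|_{X'}\le1$. Also,
\[
\|y_0\|\le\|y_J\|=\int y_Jg_J(y_J)\,dx\le\int y_0g_J(y_0)\,dx+\delta\longrightarrow c\|y_0\|_2^2+\delta .
\]
As $\delta$ is arbitrary, $\|y_0\|\,\|y_0\|_{X'}\le\|y_0\|_2^2$.

\emph{Step 4: identification of the norm.} Put $\nu(y)=\|y\|/\|y\|_2$. Let nonzero $y,z\in C_c^\infty(\Omega\setminus D)$ make the angle $\vartheta$ in $L^2$. From $\int yz\le\|z\|\,\|y\|_{X'}$ and Step 3 we get $\nu(z)\ge\nu(y)\cos\vartheta$. Dividing the angle into $N$ equal parts improves this to $\nu(z)\ge\nu(y)\cos^N(\vartheta/N)$ for large $N$. Thus $\nu$ is constant.

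By Step 1 and mollification, $\nu$ has the same value on all bounded functions with compact support in $\Omega\setminus D$. By rearrangement invariance, it has this value on all bounded functions that vanish outside a set of measure less than $|\Omega\setminus D|$. Since $D$ can be arbitrarily small, the Fatou property completes the proof.
\end{proof}

\begin{remark}
The assumption $k\ge3$ is necessary. The Laplacian is dissipative in every rearrangement-invariant space on $\R^n$, because the heat semigroup is an average of translations.
\end{remark}

\section{General lattice norms}\label{slat}
\subsection{Operators of odd order}
Here giving up rearrangement invariance gains little. The proof uses the focusing of high-frequency waves, the classical reason why dispersive groups are unbounded in $L^p$; compare \cite{hormander}.

\begin{theorem}\label{thodd}
Let $X$ be a Banach function space on an open interval $\Omega$, and let $k\ge3$ be odd. Let $P$ be the sum of $a\partial_x^k$, with a constant $a\ne0$, and terms of order at most $k-2$. If $P$ is quasi-dissipative in $X$, then on each compact subinterval the norm of $X$ is equivalent to $\|\cdot\|_2$.
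\end{theorem}
\begin{proof}
After a reflection and multiplication by a positive constant, the symbol of $a\partial_x^k$ is $-i\xi^k/k$. Let $J_0,J_1\subset\Omega$ be disjoint compact intervals, with $J_0$ to the left of $J_1$. Let $y_0,y_1$ be smooth and positive on $J_0,J_1$ respectively and zero elsewhere, with $\|y_0\|_2=\|y_1\|_2$. We claim that $\|y_1\|\le2\|y_0\|$.

Let $\Phi:J_0\to J_1$ be the increasing diffeomorphism that carries $y_0^2dx$ to $y_1^2dx$. For $0\le\tau\le1$ put $\Phi_\tau(x)=(1-\tau)x+\tau\Phi(x)$. These lines do not cross, and they are the characteristics of
\[
S_\tau+S_x^k/k=0,\qquad S_x(0,x)=(\Phi(x)-x)^{1/(k-1)}.
\]
So $S$ is smooth on the region they sweep. Let $0\le\chi\le1$ be a test function in the interior of $J_0$. Define $B(\tau,\Phi_\tau(x))=\chi(x)y_0(x)\Phi_\tau'(x)^{-1/2}$. Then $B_\tau+vB_x+\frac12v_xB=0$ with $v=S_x^{k-1}$. Hence $u=Be^{iNS}$, with $\tau=N^{k-1}t$, satisfies $\partial_tu-Pu=O(N^{k-2})$ uniformly.

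Apply Lemma \ref{lqd} to the real and imaginary parts of $u$ at $t=N^{1-k}$, and let $N\to\infty$. We get $\|B(1,\cdot)\|\le2\|y_0\|$. Letting $\chi\uparrow1$ proves the claim.

Now let $J\subset\Omega$ be a compact interval and let $y$ be smooth and positive on $J$. Compare $y1_J$ with constants on two fixed intervals, one on each side of $J$. The claim gives $C^{-1}\|y1_J\|_2\le\|y1_J\|\le C\|y1_J\|_2$. The upper bound extends to all $y\in L^2(J)$ by the Fatou property. The lower bound then extends by density and truncation.
\end{proof}

\begin{remark}
By Statement \ref{stlin}, Theorems \ref{thri} and \ref{thodd} apply to the KdV operator $6yy'-y'''$. In Theorem \ref{thodd} the two norms need not be proportional, since $-\partial_x^3$ is quasi-dissipative in $L^2(e^xdx)$.
\end{remark}

\subsection{Elliptic operators}
The new norm will be built from a supremum of weighted $L^2$ norms. Conjugating a higher-order operator by an exponential weight is the method of Davies \cite{davies}, and it normally costs a factor that grows in time. We remove this factor by letting the weight evolve. The linear part of its evolution smooths it, and a quadratic source pays for the commutators. The source is found by a fixed point argument for Carleson measures, modeled on that of H. Koch and D. Tataru \cite{kt}.

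In this subsection, $C$ denotes constants that depend only on $n$ and $m$. For a kernel $\eta$ we write $\eta_r=r^{-n}\eta(\cdot/r)$. Let $Y$ be the Banach space of continuous functions on $(0,\infty)\times\R^n$ with finite norm
\[
\|f\|_Y=\sup|f|+\sup_{x,R}\frac1{R^n}\int_0^R\int_{B(x,R)}|f(r,x')|\,dx'\frac{dr}r .
\]

\begin{lemma}\label{lweight}
For every $K\ge1$ there is $\varepsilon=\varepsilon(n,m,K)\in(0,1)$ with the following property. To each real $b$ with $\|b\|_{BMO}\le\varepsilon$ one can assign functions $\varphi,\chi,f$ of $(r,x)\in(0,\infty)\times\R^n$ such that $\varphi,\chi$ are smooth in $x$, $0\le f\le1$, and the following hold with $C$ independent of $K$.
\begin{enumerate}
\item The functions $r\partial_r\varphi$ and $r^{2m}\Delta^m\chi$ are bounded and continuous, and $r\partial_r\varphi\ge r^{2m}\Delta^m\chi+f/2$.
\item For every cube $D$ of side $r$, the number
\[
\theta_D=\sum_{a=1}^mr^a\sup_D|\nabla^a\varphi(r,\cdot)|+\sum_{a=0}^mr^a\sup_D|\nabla^a\chi(r,\cdot)|
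\]
satisfies $\theta_D^2\le CK^{-1}\inf_Df(r,\cdot)$.
\item The value $\varphi(r,x)$ differs from the mean of $b$ over $B(x,r)$ by at most $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Kernels.} Take a nonzero real radial $\beta_0\in C_c^\infty(B(0,1/2))$ with zero integral. As in the Calder\'on reproducing formula, put
\[
\beta=c_0\,\beta_0*\beta_0,\qquad\eta=-\int_1^\infty(\Delta^m\beta)_\rho\frac{d\rho}\rho .
\]
The function $\eta$ is smooth. It vanishes outside the unit ball, because $\Delta^m\beta$ is radial with zero integral. The Fourier transform shows that $\int\eta=\pm c_0\int_0^\infty t^{2m-1}\widehat{\beta_0}(t)^2dt$, so we can choose $c_0$ with $\int\eta=1$. By construction,
\begin{equation}\label{deta}
r\partial_r\eta_r=r^{2m}\Delta^m(\beta_r).
\end{equation}
Let $\Psi$ be the vector with components $\partial^\alpha\eta$, $1\le|\alpha|\le m+n$, and $\partial^\alpha\beta$, $0\le|\alpha|\le m+n$. It has zero integral. Let $E(x)=e^{-\gamma|x|}$, where $\gamma>0$ is fixed so that $(e^\gamma-1)\|\eta\|_1\le1/2$.

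\emph{Fixed point.} We solve
\begin{equation}\label{fix}
f(r,\cdot)=K\,E_r*|\Psi_r*\Phi(r,\cdot)|^2,\qquad\Phi(r,x)=b(x)+\int_0^rf(\rho,x)\frac{d\rho}\rho .
\end{equation}
Note that $\Phi(r,\cdot)$ is locally integrable when $f\in Y$. Write $[G]=\|\,|G|^2\|_Y^{1/2}$. In the notation of Lemma \ref{lcarleson} in the appendix, $\Psi_r*\Phi=\Psi_r*b+\mathcal Tf$. By Lemmas \ref{lknown} and \ref{lcarleson},
\[
[\Psi_r*b]\le C\varepsilon,\qquad[\mathcal Tf]\le C\|f\|_Y .
\]
The Cauchy--Schwarz inequality gives $\|\,|G_1|^2-|G_2|^2\|_Y\le[G_1-G_2][G_1+G_2]$. Convolution with $E_r$ is bounded on $Y$, since the function $f(r,x-rx')$ has norm at most $(1+|x'|)^n\|f\|_Y$.

Thus, on the ball $\|f\|_Y\le\varepsilon$, the right-hand side of (\ref{fix}) has norm at most $CK\varepsilon^2$ and Lipschitz constant at most $CK\varepsilon$. For small $\varepsilon$ it has a unique fixed point $f$ in this ball, and $0\le f\le1$.

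\emph{Properties.} Put $\varphi=\eta_r*\Phi$ and $\chi=\beta_r*\Phi$. By (\ref{deta}),
\[
r\partial_r\varphi=r^{2m}\Delta^m\chi+\eta_r*f ,
\]
and both terms on the right are bounded and continuous. The form of (\ref{fix}) implies that $|f(r,x')-f(r,x)|\le(e^\gamma-1)f(r,x)$ for $|x-x'|\le r$. Hence $\eta_r*f\ge f/2$, which proves property 1.

By the Sobolev embedding $H^n(D)\subset L^\infty(D)$, for every $x\in D$,
\[
\theta_D^2\le Cr^{-n}\int_D|\Psi_r*\Phi|^2\le C\big(E_r*|\Psi_r*\Phi|^2\big)(x)=CK^{-1}f(r,x).
\]
This is property 2. Finally, $\eta_r*b$ differs from the mean of $b$ over $B(x,r)$ by at most $C\|b\|_{BMO}$, and $|\eta_r*(\Phi-b)|\le C\|f\|_Y$. This gives property 3.
\end{proof}

\begin{statement}\label{stweight}
There is $K=K(n,m)$ such that the following holds. Let $b,\varphi$ be as in Lemma \ref{lweight}, let $0<\lambda\le1$, and let $e^{\lambda b}\in L^s(\R^n)$ for some $s\ge1$. Put $W(r)=e^{\lambda\varphi(r,\cdot)}$. Then
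\begin{equation}\label{Ws}
\|W(r)\|_s\le e^{C\lambda}\|e^{\lambda b}\|_s ,
\end{equation}
and for all $L\in\mathcal L(m,\lambda)$, $y\in L^2$ and $r_0,T>0$,
\begin{equation}\label{mono}
\|W(r_0)e^{-TL}y\|_2\le\big\|W\big((r_0^{2m}+T)^{1/(2m)}\big)y\big\|_2 .
\end{equation}
\end{statement}
\begin{proof}
By property 3 and Jensen's inequality, $W(r)(x)$ is at most $e^{C\lambda}$ times the mean of $e^{\lambda b}$ over $B(x,r)$. This gives (\ref{Ws}). Together with properties 1 and 2, it also shows that $W$, $\partial_rW$ and the $x$-derivatives of $W$ up to order $m$ are bounded for $r\ge r_0$.

For $0\le t\le T$ put $r=(r_0^{2m}+T-t)^{1/(2m)}$, $u=e^{-tL}y$ and $v=W(r)u$. For $t>0$ we have $v\in H_0^m$ and
\begin{equation}\label{energy}
\frac12\frac d{dt}\|v\|_2^2=-\mathfrak a(u,Wv)-\frac{\lambda}{2m\,r^{2m}}\int(r\partial_r\varphi)|v|^2dx .
\end{equation}
Tile $\R^n$ by cubes $D$ of side $r$, and put
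\[
G=\|\nabla^mv\|_2,\qquad S^2=r^{-2m}\int f|v|^2dx,\qquad R^2=\sum_D\theta_D^2\sum_{a=0}^mr^{-2a}\|\nabla^{m-a}v\|_{L^2(D)}^2 .
\]
By the interpolation inequality on a cube, the inner sum is at most $C(\|\nabla^mv\|_{L^2(D)}^2+r^{-2m}\|v\|_{L^2(D)}^2)$. Property 2 and the bound $f\le1$ therefore give
\begin{equation}\label{R}
R^2\le CK^{-1}(G^2+S^2).
\end{equation}

For large $K$ we have $\theta_D\le1$. Then $|\nabla^aW^{\pm1}|\le C\lambda\theta_Dr^{-a}W^{\pm1}$ on $D$ for $1\le a\le m$. By the Leibniz rule, both $W\nabla^m(W^{-1}v)$ and $W^{-1}\nabla^m(Wv)$ differ from $\nabla^mv$ by at most $C\lambda R$ in $L^2$. Consequently,
\begin{equation}\label{form}
\mathfrak a(u,Wv)\ge\mathfrak a(v,v)-C\lambda GR-C\lambda^2R^2\ge\lambda(G^2-CGR-CR^2).
\end{equation}

Next, we claim that
\begin{equation}\label{linear}
\Big|\int\Delta^m\chi\,|v|^2dx\Big|\le CGR .
\end{equation}
By density we may take $v$ to be a test function. The integral is then a combination of terms $\int\chi\,\partial^\alpha v\cdot\partial^{\alpha'}v$ with $|\alpha|+|\alpha'|=2m$ and $|\alpha|\ge m$. Integrate by parts until the factor $\partial^\alpha v$ carries exactly $m$ derivatives. Each resulting term is bounded by $\int|\nabla^a\chi|\,|\nabla^mv|\,|\nabla^{m-a}v|$ with $0\le a\le m$. This proves (\ref{linear}).

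Insert property 1, (\ref{form}) and (\ref{linear}) into (\ref{energy}), and use (\ref{R}). We obtain
\[
\frac12\frac d{dt}\|v\|_2^2\le\lambda\Big(-G^2-\frac{S^2}{4m}+CK^{-1/2}(G^2+S^2)\Big).
\]
The right-hand side is nonpositive if $K=K(n,m)$ is large, and (\ref{mono}) follows.
\end{proof}

\begin{theorem}\label{thmain}
There are constants $c,C>0$, depending only on $n$ and $m$, with the following property. If $0<\lambda\le1$ and $|1/p-1/2|\le c\lambda$, then $L^p(\R^n)$ carries a lattice norm $\|\cdot\|_X$ such that:
\begin{enumerate}
\item $e^{-C|1/p-1/2|}\|y\|_p\le\|y\|_X\le e^{C|1/p-1/2|}\|y\|_p$;
\item $X(\R^d)$ is uniformly convex and uniformly smooth for every $d$;
\item $\|e^{-tL}y\|_X\le\|y\|_X$ for all $L\in\mathcal L(m,\lambda)$, $t\ge0$ and $y\in L^2\cap L^p$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $K$ from Statement \ref{stweight} and the corresponding $\varepsilon$. Let $C_n\ge1$ be the constant in part 2 of Lemma \ref{lknown}. Put
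\[
\sigma=\frac{C_n}{\varepsilon\lambda},\qquad s=2\sigma,\qquad\frac1{p_0}=\frac12-\frac1s .
\]
Call $b$ admissible if $\|b\|_{BMO}\le\varepsilon$ and $\|e^{\lambda b}\|_s\le1$. Let $W_b(r)$ be the associated weights, and define
\[
\|y\|_{X_0}=\sup\{\|W_b(r)y\|_2:\ b\text{ admissible},\ r>0\}.
\]
This quantity is monotone in $|y|$. By (\ref{mono}), it is not increased by any $e^{-tL}$. By (\ref{Ws}) and H\"older's inequality, $\|y\|_{X_0}\le e^{C\lambda}\|y\|_{p_0}$.

For the reverse bound we use the usual maximal function majorant. Let $h\ge0$ and $\|h\|_s=1$. Let $\mathcal M$ be the Hardy--Littlewood maximal operator, and let $A_0$ be its norm on $L^2$. Put
\[
b=\frac\varepsilon{C_n}\log\frac{\mathcal M(h^\sigma)}{A_0},\qquad\text{so that}\qquad e^{\lambda b}=\Big(\frac{\mathcal M(h^\sigma)}{A_0}\Big)^{1/\sigma}.
\]
Then $b$ is admissible and $e^{\lambda b}\ge A_0^{-1/\sigma}h$. By property 3 of Lemma \ref{lweight}, $\liminf_{r\to0}W_b(r)\ge e^{-C\lambda}h$ almost everywhere. Fatou's lemma gives $\|y\|_{X_0}\ge e^{-C\lambda}\|hy\|_2$. Taking the supremum over $h$, we get $\|y\|_{X_0}\ge e^{-C\lambda}\|y\|_{p_0}$.

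Let $c=\varepsilon/(4C_n)$, so that $1/s=2c\lambda$. For $p=2$ take $X=L^2$. If $0<1/2-1/p\le c\lambda$, put $\vartheta=s(1/2-1/p)\le1/2$, and let $X$ be the Calder\'on product $(L^2)^{1-\vartheta}X_0^\vartheta$. Its norm lies within the factor $e^{C\lambda\vartheta}$ of $\|\cdot\|_p$, which is assertion 1. Assertion 2 is part 3 of Lemma \ref{lknown}. Assertion 3 follows by complex interpolation of the operator $y\mapsto e^{-tL}(1_\Omega y)$, since the complexification of $L$ belongs to $\mathcal L(m,\lambda)$.

For $p<2$, take the dual of the norm constructed for the conjugate exponent. All three assertions pass to the dual, because $\mathcal L(m,\lambda)$ is closed under adjoints.
\end{proof}

\begin{remark}
For $m\ge2$ and $p\ne2$, Theorem \ref{thri} shows that no such norm is rearrangement-invariant. Yet, by assertion 1, an arbitrarily small distortion of the standard norm suffices when $p$ is close to $2$.
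\end{remark}

\subsection{The range of exponents}
Let $|z|=1$ and $\operatorname{Re}z=\lambda>0$. The semigroup $V_z(t)=e^{-tz(-\Delta)^m}$ on $\R^n$ is convolution with dilates of a Schwartz function, so it is bounded on every $L^p$. Lattice renorming is more restrictive.

\begin{theorem}\label{thsharp}
Let $1<p<\infty$. Suppose that $\|V_z(t)\|_{X\to X}\le e^{\omega t}$ for some $\omega$ and some equivalent lattice norm $\|\cdot\|_X$ on $L^p(\R^n)$. Then:
\begin{enumerate}
\item $|1/p-1/2|\le C_m\lambda$, where $C_m$ depends only on $m$;
\item if $z=1$ and $m\ge2$, then $|1/p-1/2|\le\delta_m$ for some $\delta_m<1/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
By duality and complex conjugation we may assume that $p>2$ and $\operatorname{Im}z\ge0$. Let $f$ be a periodic function of $x_1$ with $|f|\le1$. Put $h=V_z(t)f$, and let $\mathbb E$ denote the mean over a period. We claim that
\begin{equation}\label{mean}
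\mu:=(\mathbb E|h|^p)^{1/p}\le1 .
\end{equation}
Let $y\in L^p$. By scaling and the continuity of translations, as $N\to\infty$,
\[
V_z(tN^{-2m})\big(y\,f(N\cdot)\big)-y\,h(N\cdot)\to0\quad\text{in }L^p .
\]
Hence $\limsup\|y\,h(N\cdot)\|_X\le\|y\|_X$, while $\|y\,h(N\cdot)\|_p\to\mu\|y\|_p$. So the positive number $\kappa=\inf_{y\neq0}\|y\|_X/\|y\|_p$ satisfies $\mu\kappa\le\kappa$. This proves (\ref{mean}).

For assertion 1 it suffices to consider small $\lambda$. Take $f=e^{i\sin x_1}=\sum_jf_je^{ijx_1}$, and note that $f_0f_1\ne0$. Then $h=\sum_jf_je^{-tzj^{2m}}e^{ijx_1}$, which also makes sense for $z=i$. For $z=i$, the first Fourier coefficient of $|h|^2$ is
\[
\sum_jf_{j+1}\overline{f_j}\,e^{-it((j+1)^{2m}-j^{2m})}.
\]
The frequencies in this sum are distinct, so it is nonzero for some $t>0$. Fix this $t$.

Put $H=|h|^2/\mathbb E|h|^2$. For $z=i$ the function $H$ is not constant, so $\mathbb E(H\log H)>0$. By continuity in $z$, we have $\mathbb E(H\log H)\ge c_1>0$ for small $\lambda$. Jensen's inequality for the probability density $H$ gives $\mathbb EH^{p/2}\ge e^{(p/2-1)c_1}$. Also, $\mathbb E|h|^2\ge1-2\lambda t\sum_jj^{2m}|f_j|^2=1-C\lambda$. Therefore
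\[
1\ge\mu^2\ge(1-C\lambda)e^{(1-2/p)c_1},
\]
which proves assertion 1.

For assertion 2, let $G$ be the one-dimensional kernel with $\widehat G(\xi)=e^{-\xi^{2m}}$. It has $\int G=1$ and $\int x^2G=0$, so it changes sign and $\|G\|_1>1$. Let $f(x_1)=\operatorname{sgn}G(x_1)$ on a long interval centered at $0$, extended periodically. Then $h=V_1(1)f$ is continuous and $h(0)>1$. So (\ref{mean}) fails for all large $p$.
\end{proof}

\section{PINN's error estimation}\label{spinn}
Let $I=(0,T)$. Consider the problem
\begin{equation}\label{eq}
\frac{dw}{dt}=A(t)(w):=-L(t)w-F(t,\cdot,w),\qquad w\big|_{t=0}=w_0,
\end{equation}
where $L(t)\in\mathcal L(m,\lambda)$ acts on $\R^d$-valued functions on $\Omega$. We assume only that, for some $\omega\ge0$,
\begin{equation}\label{F}
\big(F(t,x,\xi)-F(t,x,\xi')\big)\cdot(\xi-\xi')\ge-\omega|\xi-\xi'|^2,\qquad\xi,\xi'\in\R^d .
\end{equation}
An example is $\partial_tw=-\Delta^2w+w-\kappa w^3$, where $\omega=1$ for every $\kappa\ge0$.

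The domain of $A(t)$ consists of those $y\in\mathcal D(L(t))$ for which $y$, $L(t)y$ and $F(t,\cdot,y)$ belong to $L^p$. Let the solution $w$ and the network $w_\theta$ lie in $C(\overline I;L^p)\cap C^1(I;L^p)$ and take values in this domain. In particular, the Dirichlet conditions are built into the network. The residuals are
\[
\mathcal R_{eq}=\frac{dw_\theta}{dt}-A(t)(w_\theta),\qquad\mathcal R_{in}=w_\theta\big|_{t=0}-w_0 .
\]

\begin{theorem}\label{thpinn}
Let $p$, $C$ and $X$ be as in Theorem \ref{thmain}. Then $-A(t)$ is $(p,0)$-submonotone in $X(\R^d)$ with $\Lambda\equiv\omega$. Moreover, for $t\in\overline I$,
\[
\|w_\theta(t)-w(t)\|_p\le e^{2C|1/p-1/2|}e^{\omega t}\Big(\|\mathcal R_{in}\|_p+\int_0^t\|\mathcal R_{eq}\|_p\,d\tau\Big).
\]
\end{theorem}
\begin{proof}
Fix $t$ and write $L=L(t)$. Let $y=y_1-y_2\ne0$, where $y_1,y_2\in\mathcal D(A(t))$. The quotients
\[
h^{-1}(e^{-hL}y-y)=-h^{-1}\int_0^he^{-\tau L}Ly\,d\tau
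\]
are bounded in $X$ and converge to $-Ly$ in $L^2$. Hence they converge weakly in $X$. Since $j_y(e^{-hL}y)\le\|y\|_X$, we get $j_y(-Ly)\le0$.

Because the norm is a lattice norm, $j_y$ is integration against $\nu y/|y|$, where $\nu\ge0$ is the norming function of $|y|$ and vanishes where $y=0$. So (\ref{F}) gives $j_y(F(t,\cdot,y_1)-F(t,\cdot,y_2))\ge-\omega\|y\|_X$. This proves submonotonicity.

For $\hat w=w_\theta-w$ it follows that $\frac d{dt}\|\hat w\|_X\le\omega\|\hat w\|_X+\|\mathcal R_{eq}\|_X$ almost everywhere. We conclude by the Gr\"onwall--Bellman lemma and assertion 1 of Theorem \ref{thmain}.
\end{proof}

\begin{remark}
A lattice norm is also necessary for a bound that is uniform in $F$. Suppose that the mild solutions of $\partial_tw+z(-\Delta)^mw+U(t,x)w=0$ on $\R^n$ satisfy $\|w(t)\|_p\le M\|w(0)\|_p$ for all $t$ and all bounded $U$ with $\operatorname{Re}U\ge0$. A potential $\tau^{-1}U_0(x)$ acting for a time $\tau\to0$ produces multiplication by $e^{-U_0}$ in the strong limit. Hence every finite product $\Pi$ of operators $V_z(t)$ and multiplications by functions of modulus at most $1$ has norm at most $M$. Then $\sup_\Pi\|\Pi y\|_p$ is an equivalent lattice norm in which $V_z$ is contractive. By Theorem \ref{thsharp}, such a bound forces $|1/p-1/2|\le C_m\lambda$.
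\end{remark}

\section{Conclusion}
For real scalar operators of order greater than two, the only rearrangement-invariant space available to the method of \cite{gz} is $L^2$. For KdV-type operators, general lattice norms add only spaces that are locally $L^2$. For parabolic systems of any order, they add the spaces $L^p$ with $|1/p-1/2|\le c\lambda$, and the resulting error estimate is uniform over monotone nonlinearities.

We have determined the order of this range of exponents, but not its endpoints, even for $-\partial_x^4$. Also, Theorem \ref{thpinn} requires exact boundary conditions. We have not treated boundary residuals in the new norm.

\appendix
\section{Auxiliary lemmas}
Here $\Psi$ is a smooth vector-valued function with zero integral, supported in the closed unit ball. The constants $C$ depend on $n$ and $\Psi$.

\begin{lemma}[Known results]\label{lknown}\leavevmode
\begin{enumerate}
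\item {\rm(Fefferman--Stein \cite{fs})} $\|\,|\Psi_r*b|^2\|_Y\le C\|b\|_{BMO}^2$.
\item {\rm(Coifman--Rochberg \cite{cr})} If $0<\mathcal Mh<\infty$ almost everywhere, then $\|\log\mathcal Mh\|_{BMO}\le C_n$, where $C_n$ depends only on $n$.
\item {\rm(Calder\'on \cite{calderon}, Cwikel--Reisner \cite{cwr})} Let $X_0$ be a reflexive Banach function space, $0<\vartheta<1$ and $X=(L^2)^{1-\vartheta}X_0^\vartheta$. Then $X(\mathbb C^d)=[L^2(\mathbb C^d),X_0(\mathbb C^d)]_\vartheta$ isometrically. This space and its dual are uniformly convex, since each is a complex interpolation space with a Hilbert endpoint.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lcarleson}
For $f\in Y$ put $\mathcal Tf(r,\cdot)=\Psi_r*\int_0^rf(\rho,\cdot)\,d\rho/\rho$. Then $\|\,|\mathcal Tf|^2\|_Y\le C\|f\|_Y^2$.
\end{lemma}
\begin{proof}
The continuity of $\mathcal Tf$ and the bound $|\mathcal Tf|\le C\|f\|_Y$ follow from the definition of $Y$. On $(0,R)\times B(x_0,R)$, the function $\mathcal Tf$ depends only on the values of $f$ in $(0,R)\times B(x_0,2R)$. We replace $f$ by zero outside this set. By Fatou's lemma, we may also assume that $f$ vanishes for small $\rho$.

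We have $|\widehat\Psi(\xi)|^2\le C|\xi|^2(1+|\xi|^2)^{-n-1}$ and
\[
\int_\rho^\infty\frac{|r\xi|^2}{(1+|r\xi|^2)^{n+1}}\frac{dr}r=\frac1{2n}\widehat\Gamma(\rho\xi),\qquad\widehat\Gamma(\xi):=(1+|\xi|^2)^{-n}.
\]
The Bessel kernel $\Gamma$ is positive, bounded and exponentially decreasing. Apply Plancherel's theorem and the bound on $\widehat\Psi$. Then expand the square and integrate in $r$ first. This gives
\[
\int_0^\infty\!\!\int|\mathcal Tf|^2dx\frac{dr}r\le C\int_0^\infty\!\!\int|f(\rho,x)|\Big(\Gamma_\rho*\int_0^\rho|f(\rho',\cdot)|\frac{d\rho'}{\rho'}\Big)(x)\,dx\frac{d\rho}\rho .
\]
Covering $\R^n$ by balls of radius $\rho$ shows that the bracket is at most $C\|f\|_Y$. So the right-hand side is at most $CR^n\|f\|_Y^2$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{rpk} M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.} 378 (2019), 686--707.
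\bibitem{mm} S. Mishra, R. Molinaro. Estimates on the generalization error of physics-informed neural networks for approximating PDEs. \emph{IMA J. Numer. Anal.} 43 (2023), 1--43.
\bibitem{bkmm} G. Bai, U. Koley, S. Mishra, R. Molinaro. Physics informed neural networks (PINNs) for approximating nonlinear dispersive PDEs. arXiv:2104.05584.
\bibitem{gz} J. Gao, Y. Zakharian. PINNs error estimates for nonlinear equations in $\R$-smooth Banach spaces. arXiv:2305.11915.
\bibitem{cm05} A. Cialdea, V. Maz'ya. Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients. arXiv:math/0412225.
\bibitem{cd} A. Carbonaro, O. Dragi\v{c}evi\'c. Convexity of power functions and bilinear embedding for divergence-form operators with complex coefficients. \emph{J. Eur. Math. Soc.} 22 (2020), 3175--3221.
\bibitem{cm20} A. Cialdea, V. Maz'ya. Criterion for the functional dissipativity of second order differential operators with complex coefficients. arXiv:2007.03043.
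\bibitem{lm} M. Langer, V. Maz'ya. On $L^p$-contractivity of semigroups generated by linear partial differential operators. \emph{J. Funct. Anal.} 164 (1999), 73--109.
\bibitem{cm21} A. Cialdea, V. Maz'ya. A survey of functional and $L^p$ dissipativity theory. arXiv:2111.02292.
\bibitem{davies} E. B. Davies. Uniformly elliptic operators with measurable coefficients. \emph{J. Funct. Anal.} 132 (1995), 141--169.
\bibitem{zaton} W. Zato\'n. Tent space well-posedness for parabolic Cauchy problems with rough coefficients. \emph{J. Differential Equations} 269 (2020), 11086--11164.
\bibitem{afl} C. Arhancet, S. Fackler, C. Le Merdy. Isometric dilations and $H^\infty$ calculus for bounded analytic semigroups and Ritt operators. arXiv:1504.00471.
\bibitem{bs} C. Bennett, R. Sharpley. \emph{Interpolation of Operators}. Academic Press, 1988.
\bibitem{batty} C. J. K. Batty. Dissipative mappings and well-behaved derivations. \emph{J. London Math. Soc.} 18 (1978), 527--533.
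\bibitem{hormander} L. H\"ormander. Estimates for translation invariant operators in $L^p$ spaces. \emph{Acta Math.} 104 (1960), 93--140.
\bibitem{kt} H. Koch, D. Tataru. Well-posedness for the Navier--Stokes equations. \emph{Adv. Math.} 157 (2001), 22--35.
\bibitem{fs} C. Fefferman, E. M. Stein. $H^p$ spaces of several variables. \emph{Acta Math.} 129 (1972), 137--193.
\bibitem{cr} R. R. Coifman, R. Rochberg. Another characterization of BMO. \emph{Proc. Amer. Math. Soc.} 79 (1980), 249--254.
\bibitem{calderon} A. P. Calder\'on. Intermediate spaces and interpolation, the complex method. \emph{Studia Math.} 24 (1964), 113--190.
\bibitem{cwr} M. Cwikel, S. Reisner. Interpolation of uniformly convex Banach spaces. \emph{Proc. Amer. Math. Soc.} 84 (1982), 555--559.
\end{thebibliography}

\end{document}
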